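# Minimax Domain-Aware Private Sampling from Histograms: Beyond Linear Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

A histogram sampler turns $n$ private records on $d$ bins into a distribution and publishes $m$ draws from it. Vithana et al. (2026) asked how close this distribution can stay to the private histogram under $(\varepsilon,\delta)$-differential privacy, when that histogram lies within total variation distance $\gamma$ of a public one. They answered for linear mixing with a fixed noise distribution, asymptotically in $d$. We remove both restrictions. For $\varepsilon\le1$ and under mild non-degeneracy conditions, we determine the minimax error over all samplers, including nonlinear and randomized ones, up to absolute constants in the error and in the privacy parameters. The optimal sampler perturbs each bin with a probability that fades as its count grows. We also evaluate the linear-mixing optimum in closed form up to constants. It is order-optimal among deterministic samplers, but it can be polynomially worse than the unrestricted optimum. So can every mechanism that privatizes the whole histogram.

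## 1. Introduction

Differentially private (DP) synthetic data is often produced by modifying a histogram and sampling from it. Only the samples are published, so the randomness of sampling supplies part of the privacy. Public data from the same domain can indicate where further protection is needed.

Vithana, Jung, Hu, Cadambe, Calmon and Jeong [1] formulated this as a minimax problem over a total variation (TV) ball around a public distribution. Their main theorem [1, Theorem 4.2] concerns sampling from $(1-\beta)\bar P_{prv}+\beta P_{nse}$. It solves a conservative version of the problem through a linear program with exponentially many constraints. The solution is optimal within this linear family as $d\to\infty$, and it underlies their mechanism PubMix. The theorem does not give the order of the optimal error, and it does not compare linear mixing with other samplers.

This paper addresses both questions. The contributions are:

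- **The minimax error over all samplers.** It is governed by $\min\{\gamma,d_{\rm eff}/(n\varepsilon)\}$, where $d_{\rm eff}$ is an explicit effective number of bins (Theorem 4.3). The result is non-asymptotic and covers every $m\ge1$, as well as pure DP.
- **A sampler attaining it.** FadeLap uses $O(d)$ random draws in expectation to build its sampling distribution. It can beat both optimal linear mixing and every private histogram release by polynomial factors (Section 5).
- **The reach of linear mixing.** We find its optimal error up to an absolute constant and show that no deterministic sampler has error of smaller order (Theorem 4.4). We also replace the limit $d\to\infty$ in [1] by a uniform multiplicative bound (Proposition 4.6).

### 1.1 Related Work

**Sampling from smoothed histograms** goes back to Machanavajjhala et al. [2] and Wasserman and Zhou [3]. Under pure DP their smoothing adds pseudo-counts of order $m/\varepsilon$. Quick [4] uses public priors in a Poisson–gamma model and needs pseudo-counts of at least that order. Conditioning independent mixed Poisson counts on their total appears in [4], and we use a variant of this device. Jackson et al. [5] give approximate-DP guarantees for Poisson synthesis.

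**DP sampling** was introduced by Raskhodnikova et al. [6] for one output and extended to many outputs by Cheu and Nayak [7]. Explicit constants for one output appear in [8]. Tasnim et al. [9] let the probability of replacing a single output by a uniform draw decrease with the smallest count. This is the closest precursor of our fading probability, and they evaluate its utility empirically. These works measure the bias of the output law relative to a population. They do not determine the minimax error studied here.

**Local privacy with public data** is treated in [10, 11]. There any two input distributions are neighbors, which is a different constraint.

**Private distribution estimation** has known minimax and instance-optimal rates [12, 13], but it publishes the estimate itself. Our lower bound follows Assouad's method, whose private form is in [12]. We combine it with a sparse prior and an asymmetric two-point bound in the spirit of Brown and Low [14].

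## 2. Problem Formulation

A dataset $D\in[d]^n$ has count vector $x$ and normalized histogram $\bar P_{prv}=x/n$. The public distribution is $p$, indexed so that $p_1\le\dots\le p_d$. A *sampler* maps $D$ to a possibly random distribution $P_{syn}$ on $[d]$. It publishes only $m$ draws, which are i.i.d. given $P_{syn}$. It is *deterministic* if $P_{syn}$ is a function of $D$. Laplace and Gaussian histograms followed by sampling are randomized samplers.

**Privacy constraint:** Laws $P,Q$ are $(\varepsilon,\delta)$-*close* if $P(E)\le e^\varepsilon Q(E)+\delta$ and $Q(E)\le e^\varepsilon P(E)+\delta$ for all events $E$. A sampler is private if its output laws are $(\varepsilon,\delta)$-close for all pairs of datasets that differ in one record. Write
$$\rho=m/n,\qquad \zeta=\delta\,(1/\varepsilon+1/\rho).$$
We take $\varepsilon\le1$ and $\zeta$ below a small constant, which allows $\delta=0$. Some restriction on $\delta$ is needed, since for $\delta\ge\rho$ one may sample from $\bar P_{prv}$ itself.

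**Utility and the admissible set:** For $\gamma\in(0,1]$ let $\mathcal B_\gamma=\{P:\mathrm{TV}(P,p)\le\gamma\}$. The *risk* of a sampler is
$$\max_{D:\ x/n\in\mathcal B_\gamma}\mathbb E\,\mathrm{TV}(x/n,P_{syn}).$$
Let $R^*$ be its infimum over all private samplers, and $R_{\det}$ its infimum over deterministic ones.

**The linear problem:** For $P_{syn}=(1-\beta)\bar P_{prv}+\beta\nu$, the objective of [1] is $\beta\max_{P\in\mathcal B_\gamma}\mathrm{TV}(P,\nu)$. Let $V$ be its infimum over private pairs $(\beta,\nu)$. Put $t=\min_i\nu_i$ and $\Delta=(1-\beta)/n$, and consider the condition that
$$(\beta t+\Delta,\ \beta t,\ 1-2\beta t-\Delta)^{\otimes m}\ \text{ and }\ (\beta t,\ \beta t+\Delta,\ 1-2\beta t-\Delta)^{\otimes m}\ \text{ are $(\varepsilon,\delta)$-close.}\tag{1}$$
This is the condition $\beta\ge\beta_{min}(t,t)$ of [1], and it implies privacy [1, Theorem 4.1 and App. C]. Let $\tilde V$ be the infimum of the objective under (1). This is the value computed in [1, Theorem 4.2]. Thus
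$$R^*\le R_{\det}\le V\le\tilde V .$$

**Regular instances:** An instance is *regular* if

- (A1) $\mathcal B_{\gamma/4}$ contains the normalized histogram of some dataset;
- (A2) $p_1\le\gamma/4$;
- (A3) $\gamma n\varepsilon\ge14$.

Conditions (A1) and (A2) hold for every $p$ when $4/\gamma\le d\le\gamma n$, because $p$ can be rounded to a dataset within TV distance $d/(4n)$.

## 3. Main Results: Overview and Intuition

Let
$$k=\max\{j\le d-1:\ p_1+\dots+p_j\le\gamma\}.$$
This is the number of bins that an admissible distribution can leave empty.

> **Deterministic samplers (details in Theorem 4.4).** The optimal risk has order $\min\{\gamma,kL/(n\varepsilon)\}$, and linear mixing attains it. Here
> $$L=\min\Big\{m,\ \frac{\log(\varepsilon/\delta)}{\log(1+\varepsilon/\rho)}\Big\},\qquad L=m\ \text{ if }\delta=0 .$$

**Intuition:** A deterministic sampler can hide a record only in sampling noise. That noise suffices once a bin has probability about $L/(n\varepsilon)$. Each bin that might be empty must be lifted to this level.

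> **All samplers (details in Theorem 4.3).** A bin that can be emptied costs only $1/(n\varepsilon)$, for every $m$ and even when $\delta=0$. Each other bin costs $1/(n\varepsilon)$ times a weight. The weight decays geometrically once the public count $np_i$ exceeds order $1/\varepsilon+\rho/\varepsilon^2$.

**Intuition:** Laplace noise protects an empty bin at cost $1/(n\varepsilon)$, but adding it to every bin is wasteful. In a well-populated bin, sampling noise fails to protect a record only on rare outcomes. A heavier-tailed perturbation, applied with small probability, dominates the likelihood of those outcomes. The observer is not told whether it was applied.

**Significance of public data:** For $\delta=0$ and $m\ge\varepsilon n$, FadeLap does not use $p$ or $\gamma$. In that range the upper bound needs public data only to decide whether to sample from $p$ instead. In the other ranges, FadeLap uses $p_i$ to choose the count at which Laplace noise in bin $i$ is switched off.

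## 4. Main Results: Technical Details

For $a>0$ and $\eta\ge0$ define
$$r(a)=\frac{\rho}{\rho+a},\qquad w_i(a)=r(a)^{\lfloor anp_i\rfloor},\qquad d_{\rm eff}(a,\eta)=k+\sum_{i=1}^d w_i(a)\,\mathbf 1\{w_i(a)>\eta\}.$$
The function $d_{\rm eff}$ is non-increasing in both arguments. Note that $\delta=\varepsilon\,r(\varepsilon)\,\zeta$.

**Definition 4.1 (Bin randomizer).** Fix $a>0$, $\eta\in[0,1/e]$ and an integer level $J\ge0$. Put
$$r=r(a),\qquad b=a(1-r),\qquad \omega(x)=\min\{1,e^{2-2bx}\},\qquad T=8J/a .$$
For $J\ge1$, let $\chi$ equal $1$ on $[0,T/2]$, equal $0$ on $[T,\infty)$, and be linear in between. Choose $\pi$ and $\theta$ as follows.

| Type | Condition | $\pi$ | $\theta$ |
|---|---|---|---|
| I | $r^J\le\eta$ | $\omega\chi$ | $0$ |
| II | $r^J>\eta$, $J\ge1$, $r\le1/4$ | $\omega\chi$ | $(2r)^{2J+1}$ |
| III | otherwise | $\omega$ | $0$ |

Let $Z$ have density $\frac a2e^{-a|z|}$, and let $\xi$ be exponential with rate $\rho$. On input $x\ge0$, choose a branch independently of $Z,\xi$ and return
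$$\Lambda(x)=\begin{cases}x+\xi&\text{with probability }\theta,\\ |x+Z|&\text{with probability }(1-\theta)\pi(x),\\ x&\text{otherwise.}\end{cases}$$

**Algorithm 1 (FadeLap).**

1. Set $a=\varepsilon/540$, $\eta=\zeta/2000$ and $J_i=\lfloor anp_i/16\rfloor$.
2. Independently for each $i$, obtain $\Lambda_i$ from the level-$J_i$ randomizer on input $x_i$, and draw $Y_i\sim\mathrm{Poi}(\rho\Lambda_i)$.
3. If $\sum_iY_i<m$, return to step 2.
4. Set $P_{syn}=\Lambda/\|\Lambda\|_1$ and publish only $m$ i.i.d. draws from it.

**Theorem 4.2 (Privacy and risk of FadeLap).** *Let $0<\varepsilon\le1$ and $0\le\zeta\le1$. FadeLap is $(\varepsilon,\delta)$-DP and runs step 2 at most four times in expectation. For every $\gamma$, its risk is at most*
$$\frac{30\,\big(1+d_{\rm eff}(a/16,\eta)\big)}{na}.$$

The proof is in App. A. Below, $c$ and $C$ are sufficiently small and sufficiently large positive absolute constants, and $\asymp$ hides absolute constants.

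**Theorem 4.3 (Minimax risk over all samplers).** *For every regular instance with $0<\varepsilon\le1$, $0\le\zeta\le c$ and $m\ge1$,*
$$c\,\min\Big\{\gamma,\frac{d_{\rm eff}(C\varepsilon,C\zeta)}{n\varepsilon}\Big\}\ \le\ R^*\ \le\ C\,\min\Big\{\gamma,\frac{d_{\rm eff}(c\varepsilon,c\zeta)}{n\varepsilon}\Big\}.$$
*The upper bound is attained by FadeLap or by $P_{syn}=p$.*

The upper bound follows from Theorem 4.2, since (A2) gives $k\ge1$. The lower bound is proved in App. B.

**Theorem 4.4 (Deterministic samplers and linear mixing).** *Under the same hypotheses,*
$$c\,\min\Big\{\gamma,\frac{kL}{n\varepsilon}\Big\}\le R_{\det}\le V\le\tilde V\le\min\Big\{\gamma,\frac{48\,kL}{n\varepsilon}\Big\}.$$

The proof is in App. C. The two sides of Theorem 4.3 evaluate $d_{\rm eff}$ at different arguments. Parts (i) and (ii) below give ranges in which this makes no difference.

**Corollary 4.5.** *Assume the hypotheses of Theorem 4.3.*

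*(i) If $\gamma n\ge Ck(1/\varepsilon+\rho/\varepsilon^2)\log(2/\gamma)$, then*
$$R^*\asymp\frac{k}{n\varepsilon}\qquad\text{and}\qquad \frac{V}{R^*}\asymp\min\Big\{L,\frac{\gamma n\varepsilon}{k}\Big\}.$$

*(ii) For fixed $\gamma$, $R^*$ has order $\min\{1,d/(n\varepsilon)\}$, with constants depending only on $\gamma$.*

*(iii) Every sampler for which $P_{syn}$ is itself $(\varepsilon,\delta)$-DP has risk at least $c\min\{\gamma,d/(n\varepsilon)\}$.*

Finally, [1, App. D.1] shows that $\tilde V-V\to0$ as $d\to\infty$ with the other parameters fixed. The next bound is multiplicative and uniform in $n,m,\varepsilon,\delta$ and $p$. It needs no regularity.

**Proposition 4.6.** *For $d\ge3$, $\ \tilde V\le\big(1+\frac{2}{\gamma(d-1)}\big)V$.*

The corollary and the proposition are proved in App. D.

## 5. Illustrating the Bounds

Take $p$ uniform, $\varepsilon=1$, $d=n^{1/2}$ and $\gamma=n^{-1/4}$, where $n$ is a large fourth power. Then $k=n^{1/4}$. Theorem 4.4 and Corollary 4.5 give the following risks.

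| $m$ | $\delta$ | Best linear mixing | Any private histogram | FadeLap (optimal) |
|---|---|---|---|---|
| $n$ | $n^{-2}$ | $\Theta(n^{-3/4}\log n)$ | $\Omega(n^{-1/2})$ | $\Theta(n^{-3/4})$ |
| $n^{5/4}$ | $n^{-2}$ | $\Theta(n^{-1/2}\log n)$ | $\Omega(n^{-1/2})$ | $\Theta(n^{-3/4})$ |
| $n$ | $0$ | $\Theta(n^{-1/4})$ | $\Omega(n^{-1/2})$ | $\Theta(n^{-3/4})$ |

## 6. Conclusion

Linear mixing is order-optimal as long as the sampling distribution is a function of the data. Hidden randomness removes the factor $L$ from the cost of an empty bin. Fading that randomness makes well-populated bins almost free, and the lower bound shows that this combination is optimal.

**Limitations and future work:** The constants are large and unoptimized, and we make no empirical claim. In general, Theorem 4.3 is tight up to constants in $(\varepsilon,\delta)$ as well as in the risk. Tightness at an unchanged budget is proved in the ranges of Corollary 4.5(i)–(ii). Sharp constants, large $\varepsilon$, and lower bounds for non-regular instances remain open.

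## Appendix

We use post-processing, basic composition and group privacy. We also use the classical fact that a binomial or Poisson variable with integer mean is at least its mean with probability at least $1/2$.

The definition of $k$ and the ordering of $p$ give
$$\gamma\le p_1+\dots+p_{k+1}\le(k+1)\min\{p_{k+1},1/d\}.\tag{2}$$

## A. Proof of Theorem 4.2

We first bound how fast the law of one mixed Poisson count changes with its input. We then combine the bins.

**Lemma A.1.** *Let $F(u)$, $u\in[0,1]$, be probability mass functions on a countable set, with each $F_y(u)$ absolutely continuous in $u$. Suppose $\sum_y(|F_y'|-\alpha F_y)_+\le\sigma$ almost everywhere. Then $F(0)$ and $F(1)$ are $(\alpha,e^\alpha\sigma)$-close.*

*Proof.* For a finite set $E$, the function $g=\sum_{y\in E}F_y$ satisfies $|g'|\le\alpha g+\sigma$. Hence $(e^{-\alpha u}g)'\le\sigma$, and $g(1)\le e^\alpha(g(0)+\sigma)$. Pass to the limit for infinite $E$, and reverse the path for the other inequality. ∎

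Use the notation of Definition 4.1. For an integer $y\ge0$, suppressed from the notation, let
$$f(x)=e^{-\rho x}\frac{(\rho x)^y}{y!},\qquad N(x)=\mathbb Ef(|x+Z|)=\int_0^\infty\frac a2\big(e^{-a|z-x|}+e^{-a(z+x)}\big)f(z)\,dz .$$

**Lemma A.2.** *We have $|N'|\le aN$ and $bf\le2aN$. If $bx\ge1$, then*
$$|f'(x)|\le8af(x)+3a\,\omega(x)N(x).$$

*Proof.* The first bound follows by differentiating the kernel. For the second, $f(x+h)\ge e^{-\rho h}f(x)$ for $h\ge0$. This gives $N\ge\frac{a}{2(a+\rho)}f=\frac b{2a}f$.

For the third, let $u=f'(x)/f(x)=y/x-\rho$ and $v=|u|/a$. We may assume $v>8$. Put $H=x|u|/(2\rho+|u|)<x$.

- If $u>0$, then on $[x,x+H]$ we have $y/z-\rho\ge(\rho+u)\frac{2\rho+u}{2\rho+2u}-\rho=u/2$.
- If $u<0$, then on $[x-H,x]$ we have $y/z-\rho\le(\rho-|u|)\frac{2\rho+|u|}{2\rho}-\rho\le-|u|/2$.

So moving a distance $h\le H$ in the direction of $u$ multiplies $f$ by at least $e^{|u|h/2}$. Since $|u|/2-a\ge3|u|/8$,
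$$\frac{N(x)}{f(x)}\ge\frac a2\int_0^He^{3|u|h/8}\,dh=\frac4{3v}\big(e^{3|u|H/8}-1\big).$$
Also $|u|H=xa^2v^2/(2\rho+av)\ge vbx$. Because $bx\ge1$ and $3v/8\ge2$,
$$e^{3vbx/8}-1\ge e^{2(bx-1)}\big(e^{3v/8}-1\big)\ge\frac{v^2}{4\,\omega(x)} .$$
The last step uses $e^{3v/8}-1\ge v^2/4$ for $v\ge8$. Thus $3a\omega N\ge avf=|f'|$. ∎

**Lemma A.3.** *The bin randomizer has the following properties.*

*(a) $\mathbb E|\Lambda(x)-x|\le2/a$ for all $x\ge0$. For $x\ge T$ it is at most $e^2r^J\,\mathbf 1\{r^J>\eta\}/a$.*

*(b) The mixed Poisson laws $\mathrm{Poi}(\rho\Lambda(x))$ and $\mathrm{Poi}(\rho\Lambda(x+1))$ are $(135a,\ 67e^{135a}ar\eta)$-close.*

*Proof.* If $r>1/4$, then $\log(1/r)\le2(1-r)$, and so
$$\omega(x)\le e^2r^{ax}.\tag{3}$$

(a) The expectation is at most $\pi(x)/a+\theta/\rho$. In type II,
$$\theta/\rho=\frac{2(4r^2)^J}{\rho+a}\le\frac{2r^J}{a}\le\frac1{2a}.$$
In types I and II, $\pi(x)=0$ for $x\ge T$. In type III, either $J=0$ or (3) applies. This proves (a).

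(b) By Lemma A.1, it suffices to show that the mass function $\hat F_y(x)$ of the mixed Poisson law satisfies
$$\sum_y\big(|\hat F_y'|-135a\hat F_y\big)_+\le67\,ar\eta\quad\text{for almost every }x.\tag{4}$$
Put $F=(1-\pi)f+\pi N$. This equals $\hat F$ in types I and III. By Lemma A.2, $b|f-N|\le2aN$.

*The region where $\pi=\omega$.* If $bx<1$, then $F=N$ and $|F'|\le aF$. If $bx>1$, then
$$|F'|\le2b\omega|f-N|+(1-\omega)|f'|+\omega|N'|\le8a(1-\omega)f+8a\omega N=8aF .$$
This settles type III. It also bounds $F'$ on $x<T/2$ in the other two types.

*The region $x>T/2$ in types I and II.* Here $J\ge1$ and $bT/2=4J(1-r)\ge2$. This is clear if $r\le1/4$. Otherwise the type is I, and $4J(1-r)\ge2J\log(1/r)\ge2$ because $r^J\le1/e$. Hence $\omega\le e^{-2}$, $|\chi'|\le b/2$ and $|\pi'|\le3b\omega$. Lemma A.2 now gives
$$|F'|\le8aF+9a\omega N.\tag{5}$$

If $r>1/4$, then (3) gives $\sum_y9a\omega N_y=9a\omega\le9e^2ar^{4J}\le67ar\eta$. This proves (4) in that case.

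Now let $r\le1/4$, so that $\rho\le a/3$.

For $y\le2J$ we have $|y/x-\rho|\le a/2$. Log-concavity of $f$ gives $N\le f\,\mathbb Ee^{a|Z|/2}=2f$. Since $F\ge(1-e^{-2})f$, we get $\omega N\le F/3$. Then (5) yields $|F'|\le11aF$.

For $y>2J$, bound the density of $|x+Z|$ by $ae^{ax}e^{-az}$. This gives $N\le e^{ax}(1-r)r^y$. As $2b\ge a+\rho$,
$$\omega N\le e^{2-\rho x}(1-r)r^y.\tag{6}$$
In type I, the sum of $9a\omega N_y$ over $y>2J$ is therefore at most $9e^2ar^{2J+1}\le67ar\eta$. This proves (4) for type I.

*Type II.* Here $\hat F=(1-\theta)F+\theta B$, where $B(x)=\mathbb Ef(x+\xi)$. We have $B'=\rho(B-f)$. The bound $f(x+z)\ge e^{-\rho x}f(z)$ gives $B\ge e^{-\rho x}2^{-y-1}$. For $y>2J$ we have $\theta\ge(2r)^y$, so (6) gives $\omega N\le2e^2\theta B$. Combining the cases above, for every $y$ and almost every $x$,
$$|F'|\le11aF+134a\theta B .$$
Lemma A.2 also gives $f\le3N$, and hence $f\le3F$. With $\theta\le1/8$ and $\rho\le a/3$,
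$$|\hat F'|\le11a(1-\theta)F+134a\theta B+\rho\theta(B+3F)\le135a\hat F .$$
So the left side of (4) vanishes. ∎

**Proof of Theorem 4.2.**

*Acceptance.* Let $\mathcal A=\{\sum_iY_i\ge m\}$ be the event that a round is accepted. We have $\Lambda_i-x_i\ge Z_i\mathbf 1\{\text{bin } i\text{ takes the Laplace branch}\}$. The right-hand sides are independent and symmetric, so $\|\Lambda\|_1\ge n$ with probability at least $1/2$. Given such a $\Lambda$, the sum $\sum_iY_i$ is Poisson with mean at least $m$. Hence $\mathbb P(\mathcal A)\ge1/4$ for every dataset.

*Privacy.* Neighboring datasets differ in at most two counts, each by one. By Lemma A.3(b) and composition, their one-round laws $P,P'$ of $Y$ are $(\varepsilon/2,\sigma)$-close, where $\sigma=173\,ar\eta$. For any event $E$,
$$P(E\mid\mathcal A)\le e^{\varepsilon/2}P'(E\mid\mathcal A)\frac{P'(\mathcal A)}{P(\mathcal A)}+4\sigma\le e^{\varepsilon/2}(e^{\varepsilon/2}+4\sigma)P'(E\mid\mathcal A)+4\sigma\le e^\varepsilon P'(E\mid\mathcal A)+11\sigma .$$
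Since $a\,r(a)$ increases with $a$, we have $11\sigma\le\varepsilon r(\varepsilon)\zeta=\delta$. So the accepted vector $Y$ is $(\varepsilon,\delta)$-DP.

List $Y_i$ copies of each $i$ in uniformly random order, and keep the first $m$ entries. Given $\Lambda$ and $\sum_iY_i$, these entries are i.i.d. from $\Lambda/\|\Lambda\|_1$. The published sample therefore has the law of a post-processing of the accepted $Y$.

*Risk.* We have $\mathrm{TV}(x/n,\Lambda/\|\Lambda\|_1)\le\|\Lambda-x\|_1/n$. Conditioning on $\mathcal A$ multiplies the expectation of the right side by at most $4$.

If $x/n\in\mathcal B_\gamma$, the bins with $x_i<np_i/2$ have total public mass below $2\gamma$. By (2), there are at most $2k+1$ of them. Every other bin has $x_i\ge8J_i/a$. By Lemma A.3(a), the risk is at most
$$\frac4{na}\Big(2(2k+1)+e^2\sum_ir^{J_i}\mathbf 1\{r^{J_i}>\eta\}\Big).$$
Finally, $r^{J_i}\le w_i(a/16)$, which gives the stated bound. ∎

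## B. Proof of Theorem 4.3

It remains to prove the lower bound. We construct a test for one bin, derive a two-point inequality from it, and sum over bins.

Fix a private sampler. Here and in App. C.1, set
$$s=\lfloor1/\varepsilon\rfloor,\qquad a=600/s,\qquad r=r(a),\qquad c_0=e^{-64}/4,\qquad C_0=9600e/c_0 .$$
Then $1/(2\varepsilon)\le s\le\gamma n/14$, $a\le1200\varepsilon$ and $r(\varepsilon)\le1200r$.

Call an integer $J$ *active* if $0\le J<m$ and $r^J\ge C_0\zeta$. Assume $\zeta\le C_0^{-2}$, so that $0$ is active. For active $J$,
$$es\delta\le e\,r(\varepsilon)\zeta\le c_0r^{J+1}/8.\tag{7}$$
Write $\mathrm{err}_i(D)=\mathbb E|nP_{syn}(i)-x_i|$.

**Lemma B.1.** *Let $0\le J<m$, $0\le\lambda\le3(J+1)/a$ and $\lambda^+=\lambda+s/2\le n/7$. There is $y\in[m]$ such that $G(u)=\mathbb P(\mathrm{Bin}(m,u/n)\ge y)$ satisfies*
$$G(\lambda^+)\ge12\,G(\lambda)\qquad\text{and}\qquad G(\lambda^+)\ge c_0r^{J+1}.$$

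*Proof.* The first inequality is trivial when $\lambda=0$, so in proving it we assume $\lambda>0$.

*Case $\rho s\le1$.* Take $y=\max\{1,\lceil a\lambda/3\rceil\}\le J+1$. Then $\lambda\le3y/a\le\lambda^+$. At every outcome that is at least $y$, the likelihood ratio of $\lambda^+$ to $\lambda$ is at least
$$(\lambda^+/\lambda)^y(1-s/n)^m\ge(1+100/y)^ye^{-2\rho s}\ge101e^{-2}>12 .$$
Using $\binom my\ge(m/y)^y$ and $2\rho\lambda^+\le y/100+1$,
$$G(\lambda^+)\ge(\rho\lambda^+/y)^ye^{-2\rho\lambda^+}\ge(3r)^ye^{-y/100-1}\ge r^{J+1}/e .$$

*Case $\rho s>1$.* Put $\mu=\rho\lambda^+$ and $y=\lceil\mu+6\lambda^+/s\rceil\le\lceil7\mu\rceil\le m$. For an outcome $j\ge y$ and $0<u\le\lambda^+$, the derivative in $u$ of the log-probability is
$$\frac{j-\rho u}{u(1-u/n)}\ge\frac y{\lambda^+}-\rho\ge\frac6s .$$
So the likelihood ratio is at least $e^3>12$.

The event $\{j\ge y\}$ has probability at least $1/2$ under $\mathrm{Bin}(m,y/m)$. Let $q=\lambda^+/n$, and note that $y-\mu\le8\lambda^+/s$. By Cauchy–Schwarz,
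$$\frac14\le G(\lambda^+)\Big(1+\frac{(y/m-q)^2}{q(1-q)}\Big)^m\le G(\lambda^+)\exp\Big(\frac{128\lambda^+}{\rho s^2}\Big).$$
The exponent is at most $64+(J+1)/(\rho s)$. Since $1/(\rho s)\le\log(1+600/(\rho s))=\log(1/r)$, the second inequality follows. ∎

Suppose that $J$ is active and that $D,D'$ differ in at most $s$ records. Let $U,U'$ denote $nP_{syn}(i)$ under $D,D'$. Apply group privacy to the event that $i$ appears at least $y$ times in the output. With (7), this gives
$$\mathbb E\,G(U')\le e\,\mathbb E\,G(U)+G(\lambda^+)/8.\tag{8}$$

**Lemma B.2.** *Let $J$ be active, and let $D$ have $x_i\le\min\{2(J+1)/a,\ n/14\}$. Let $D'$ result from moving $s$ records into bin $i$. Then*
$$\mathrm{err}_i(D)\ge sr^J/C_0\qquad\text{or}\qquad\mathrm{err}_i(D')\ge s/8 .$$

*Proof.* Apply Lemma B.1 with $\lambda=x_i+1/a$, so that $\lambda^+\le x_i+3s/4\le n/7$. Suppose $\mathrm{err}_i(D')<s/8$. Markov's inequality gives $\mathbb P(U'\ge\lambda^+)\ge1/2$, and so $\mathbb EG(U')\ge G(\lambda^+)/2$.

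The function $G$ is increasing, $\rho$-Lipschitz and at most $1$. For $u>\lambda$ we have $a(u-x_i)>1$. Hence, for all $u$,
$$G(u)\le G(\lambda)+\min\{\rho,a\}|u-x_i|\le G(\lambda^+)/12+2ar|u-x_i| .$$
Substituting into (8),
$$2ear\cdot\mathrm{err}_i(D)\ge\Big(\frac12-\frac18-\frac e{12}\Big)G(\lambda^+)\ge\frac{c_0r^{J+1}}8 .$$
This is the first alternative. ∎

Let $S$ be the longest initial segment of $[d]$ with public mass at most $\gamma/4$. It is nonempty by (A2), and it omits $d$. Any $4(|S|+1)$ bins have mass above $\gamma$, so $k\le4|S|+3\le7|S|$.

**Lemma B.3.** *Let $h$ be an integer with $1\le h\le\gamma n/4$, and let $S\subseteq I\subseteq[d-1]$. Let $v_i\in(0,1]$, $i\in I$, be weights with $v_i=1$ on $S$, and put $W=\sum_{i\in I}v_i$. Suppose that*
$$\mathrm{err}_i(D)\ge\kappa hv_i\qquad\text{or}\qquad\mathrm{err}_i(D')\ge\kappa h$$
*holds whenever $i\in I$, $D'$ results from $D$ by moving $h$ records from bin $d$ to bin $i$, and $D$ has $x_i\le2np_i$, with $x_i=0$ if $i\in S$. Then the risk is at least $\frac\kappa{64}\min\{\gamma,hW/n\}$.*

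*Proof.* Greedily split $I$ into blocks of weight in $[1,2)$ and a remainder of weight below $1$. Since $W\ge1$, there are at least $W/3$ blocks. Keep as many as possible, up to $\lfloor\gamma n/(4h)\rfloor$. The number kept satisfies $\ell\ge\min\{W/3,\gamma n/(8h)\}$.

Let $x^0$ be the count vector given by (A1). Put $z_i=0$ if $i\in S$ or $x_i^0>2np_i$, and $z_i=x_i^0$ otherwise. Outside $S$ we have $(np_i-z_i)_+\le|np_i-x_i^0|$. Therefore $\sum_i(np_i-z_i)_+\le\gamma n/2+\gamma n/4$.

Lower the entries of $z$ by a total of at most $\ell h\le\gamma n/4$, so that $\sum_iz_i\le n-\ell h$. Now $\sum_i(np_i-z_i)_+\le\gamma n$. So every dataset with $x\ge z$ has $x/n\in\mathcal B_\gamma$.

Build a random dataset as follows. Place $z_i$ records in each bin $i$. Reserve $h$ positions for each kept block, and place all remaining records in bin $d$. Independently for each block, send all its reserved records to one bin. This is bin $i$ of the block with probability $v_i/4$, and bin $d$ with the remaining probability, which is at least $1/2$.

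Fix $i$ in a kept block and condition on the other blocks. The choices $d$ and $i$ form a pair $D,D'$ as in the hypothesis. So the average of $\mathrm{err}_i$ is at least $\kappa hv_i/4$. Summing over $i$ and dividing by $2n$, the average TV error is at least $\kappa h\ell/(8n)$. ∎

**Proof of the lower bound in Theorem 4.3.** Let $J_i=\lfloor anp_i\rfloor$. Take
$$I=S\cup\{i<d:\ p_i\le1/28,\ J_i\text{ active}\},$$
with $v_i=w_i(a)$ outside $S$. Apply Lemma B.2 with $J=0$ on $S$ and with $J=J_i$ elsewhere. It verifies the hypothesis of Lemma B.3 with $h=s$ and $\kappa=1/C_0$.

Consider a bin outside $I$ with $w_i(a)>C_0\zeta$. It is bin $d$, or one of at most $27$ bins with $p_i>1/28$, or it has $J_i\ge m$. There are at most $an/m$ bins of the last kind, and each has weight at most $r\le m/(an)$. Therefore
$$d_{\rm eff}(1200\varepsilon,C_0\zeta)\le d_{\rm eff}(a,C_0\zeta)\le k+W+29\le37W .$$
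Lemma B.3 and $s\ge1/(2\varepsilon)$ complete the proof. ∎

## C. Proof of Theorem 4.4

### C.1 Lower bound

Let the sampler be deterministic, and let $J$ be the largest active integer. Put $X=\log(1/\zeta)/\log(1/r(\varepsilon))$, so that $L=\min\{m,1+X\}$. We have
$$\log(1/r)\le1200\log(1/r(\varepsilon)),\qquad \log\frac1{C_0\zeta}\ge\frac12\log\frac1\zeta .$$
Hence
$$J+1\ge\min\{m,\max\{1,X/2400\}\}\ge L/4800 .$$

Set $M=\min\{\lceil(J+1)/600\rceil,\lfloor\gamma n/(7s)\rfloor\}\ge1$ and $h=Ms$. Then $h\le\gamma n/7$. Both $(M-1)s$ and $h/600$ are at most $(J+1)/a$.

Take $i\in S$ and a pair $D,D'$ as in Lemma B.3. Join them by datasets $D=D_0,\dots,D_M=D'$, moving $s$ records at each step. Let $u_j$ be the value of $nP_{syn}(i)$ on $D_j$.

Suppose $\mathrm{err}_i(D)=u_0<h/600$. We show by induction that $u_j\le u_0+js/2$. If this holds for some $j<M$, then $u_j\le3(J+1)/a$ and $u_j+s/2\le h\le n/7$. So Lemma B.1 applies with $\lambda=u_j$. If $u_{j+1}\ge\lambda^+$, then (8) would give
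$$0<G(\lambda^+)\le(e/12+1/8)\,G(\lambda^+),$$
which is false. This completes the induction.

It follows that $\mathrm{err}_i(D')\ge h-u_M\ge h/600$. Lemma B.3 therefore applies with $I=S$ and $\kappa=1/600$. The lower bound follows from $|S|\ge k/7$ and $h\ge\min\{(J+1)s/600,\ \gamma n/14\}$. ∎

### C.2 Upper bound

Let $\tau=16L/(n\varepsilon)$. Our assumption on $\zeta$ gives $\delta\le\varepsilon/e$.

**Lemma C.1.** *Condition (1) holds whenever $\beta t\ge\tau$.*

*Proof.* Join the two distributions by the path
$$Q(u)=(\beta t+u\Delta,\ \beta t+(1-u)\Delta,\ 1-2\beta t-\Delta).$$
Let $Y_1,Y_2$ count the first two outcomes among $m$ draws. The logarithmic derivative of $Q(u)^{\otimes m}$ is $\Sigma=\Delta(Y_1/Q_1-Y_2/Q_2)$. By Lemma A.1 it suffices to show $\mathbb E(|\Sigma|-\varepsilon)_+\le\delta/e$.

If $L=m$, then $|\Sigma|\le m/(n\tau)\le\varepsilon$, and we are done.

Otherwise put $z_j=nQ_j\ge16L/\varepsilon$. Then $|\Sigma|\le\sum_{j=1,2}|Y_j/z_j-\rho|$. Let $\phi=\log(1+\varepsilon/(2\rho))$. Since $e^\phi-1-\phi\le\phi(e^\phi-1)/2$,
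$$\mathbb Ee^{\pm\phi(Y_j-\rho z_j)}\le\exp\big(\rho z_j(e^\phi-1-\phi)\big)\le e^{\phi\varepsilon z_j/4}.$$
Also $\phi\ge\frac12\log(1+\varepsilon/\rho)$, so $\phi\varepsilon z_j\ge8\log(\varepsilon/\delta)\ge8$. Using $w_+\le e^{\phi w}/\phi$,
$$\mathbb E\big(|Y_j/z_j-\rho|-\varepsilon/2\big)_+\le\frac2{\phi z_j}e^{-\phi\varepsilon z_j/4}\le\frac{\delta^2}{4\varepsilon}.$$
The sum over $j=1,2$ is at most $\delta/e$. ∎

The pair $\beta=1$, $\nu=p$ gives $\tilde V\le\gamma$. So assume $(2k+1)\tau<\gamma$. Define a floor-raised version of $p$, of the kind used in [1]:
$$u_i=\tau\max\{1,p_i/p_{k+1}\},\qquad\beta=\|u\|_1,\qquad\nu=u/\beta .$$
Then $u=(\tau/p_{k+1})\,p+g$, where $g\ge0$ and $\|g\|_1\le k\tau$. By (2), $\beta\le(2k+1)\tau/\gamma<1$. Lemma C.1 gives (1). For every $P\in\mathcal B_\gamma$,
$$\beta\,\mathrm{TV}(P,\nu)\le\frac{\tau\gamma}{p_{k+1}}+\|g\|_1\le(2k+1)\tau\le\frac{48kL}{n\varepsilon}. \qquad∎$$

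## D. Proofs of Corollary 4.5 and Proposition 4.6

**Proof of Corollary 4.5.** By (2) and $k\ge1$, we have $d\le2k/\gamma$ and $p_{k+1}\ge\gamma/(2k)$.

(i) Let $a=c\varepsilon$, with $c$ from Theorem 4.3. If the constant in the hypothesis is large enough, then $anp_{k+1}\ge1$ and
$$w_{k+1}(a)\le\exp\Big(-\frac a{\rho+a}\cdot\frac{an\gamma}{4k}\Big)\le\gamma .$$
The weights are non-increasing in $i$, so $d_{\rm eff}(a,c\zeta)\le2k+d\gamma\le4k$. We always have $d_{\rm eff}\ge k$, and the hypothesis gives $k/(n\varepsilon)\le\gamma$. Now apply Theorems 4.3 and 4.4.

(ii) For all arguments, $\gamma d/2\le d_{\rm eff}\le2d$. Apply Theorem 4.3.

(iii) Such a sampler is private for every release size, and its risk does not depend on that size. Let the release size tend to infinity in the lower bound of App. B. Then $\zeta$ does not increase, and every $w_i(1200\varepsilon)$ tends to $1>C_0\zeta$. Hence $d_{\rm eff}(1200\varepsilon,C_0\zeta)\to k+d$. ∎

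**Proof of Proposition 4.6.** Let $(\beta,\nu)$ be private, taking $\nu$ uniform if $\beta=0$. Label the bins so that $\nu_1\le\nu_2$ are the two smallest masses. Put $g=\beta(\nu_2-\nu_1)\le\beta/(d-1)$.

Independently replace each published draw by bin $1$ with probability $g/(1+g)$. This is post-processing. It yields a private linear sampler whose two smallest noise masses are equal, and it changes $P_{syn}$ by at most $g$ in TV.

Consider neighbors whose differing record is in bin $1$ or bin $2$, with all other records in bin $3$. Merging bins $3,\dots,d$ in the output shows that the new sampler satisfies (1). Thus
$$\tilde V\le\beta\max_{P\in\mathcal B_\gamma}\mathrm{TV}(P,\nu)+\frac\beta{d-1}.$$

Let $e_i$ be the point mass at bin $i$. The distributions $(1-\gamma)p+\gamma e_1$ and $(1-\gamma)p+\gamma e_2$ lie in $\mathcal B_\gamma$ and are at distance $\gamma$ from each other. So the maximum above is at least $\gamma/2$, and the second term is at most $\frac2{\gamma(d-1)}$ times the first. Taking the infimum over $(\beta,\nu)$ proves the claim. ∎
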